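# The Spiral Optimization Algorithm: Complexity Nearly Linear in the Dimension for Smooth Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spiral optimization (SPO) algorithm turns its search points around the best one by a fixed rotation matrix and accepts every improvement. We show that a suitable rotation makes this algorithm, with two search points, nearly optimal for finding stationary points. Consider objectives on $\mathbb R^n$ with an $L$-Lipschitz gradient and initial gap at most $\Delta$, and let $T=L\Delta/\varepsilon^2\ge1$. For every $n\ge2$, one rotation reaches gradient norm $\varepsilon$ on all these objectives within $O(Tn\log^{5/2}n)$ evaluations, when the spacing of the points is tuned to $\varepsilon/L$. Published bounds for deterministic direct search have $n^2$ in place of $n\log^{5/2}n$. For $T\le n/\ln(en)$, our bound matches, up to the logarithmic factor, a known lower bound for all deterministic methods that use function values. The rotation is obtained by one random draw. For any fixed $\delta>0$, a rotation achieving $O_\delta(Tn^{1+\delta})$ can be computed deterministically in polynomial time. By contrast, the rotation previously recommended for convergence admits no worst-case bound with two search points.**

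***Index Terms*—Derandomization, direct search, spiral optimization (SPO) algorithm, tight frame, worst-case complexity.**

## I. Introduction

The spiral optimization (SPO) algorithm was introduced by Tamura and Yasuda [1] as a metaheuristic modeled on logarithmic spirals. It uses no gradients and no random numbers during the search. Its search points revolve around the best point found so far, and any point that improves on this center replaces it. In [2], its authors placed it within direct search, gave conditions for convergence to a stationary point, and named efficiency as a subject for future work.

For direct search, the usual measure of efficiency is the number of evaluations needed to reach $\|\nabla f\|\le\varepsilon$. Suppose that $\nabla f$ is $L$-Lipschitz and that the initial gap is at most $\Delta$, and put $T=L\Delta/\varepsilon^2$. The main known results are as follows.

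1) Deterministic direct search with positive spanning sets and a sufficient decrease test needs $O(n^2T)$ evaluations [3]. No choice of positive spanning set lowers the factor $n^2$ in that estimate [4].
2) Fresh random directions reduce the cost to $O(nT)$, with high probability or in expectation [5], [6]. The survey [7] compares the two approaches.
3) Deterministic methods attain linear or nearly linear dependence on $n$ by reconstructing the gradient or its direction, from finite differences or from adaptively chosen comparisons [8], [9].
4) For $1\le T\le n/\ln(en)$, every deterministic method that uses function values needs at least $nT/500$ of them [10].

The SPO algorithm has none of the devices in 1)–3). Its search lines are fixed before the run, it has no sufficient decrease test, and it estimates nothing. With two search points it does not even try both directions of a line.

This paper shows that the choice of rotation can replace all these devices. With two search points, a suitable fixed rotation and a tuned spacing, the algorithm needs $O(Tn\log^{5/2}n)$ evaluations for $T\ge1$. The bound holds with certainty for every objective in the class, including objectives chosen after the rotation. To our knowledge, it is the first bound nearly linear in $n$ for a deterministic direct search that moves only along prescribed lines. We also treat the constant contracting step rates used in practice, a rate that needs no knowledge of $L$, $\Delta$ or $\varepsilon$, and convex objectives.

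The design rests on two points, both required for every gradient.

- Point 1: The derivatives along successive spiral directions change sign often.
- Point 2: These derivatives are spread over many directions, and are not concentrated on a few.

Two of our tools are borrowed. Point 2 is formalized by the uncertainty principle for frames of Lyubarskii and Vershynin [11], and we realize it by known methods from harmonic analysis [12]–[15]. The change of the gradient during a turn is bounded by the dyadic argument of Rademacher and Menshov, which Cheung and Cole [16] used for cyclic coordinate descent. The new step is to show that an orbit of one rotation with these properties turns single comparisons into a guaranteed decrease.

Section II defines the algorithm. Section III derives the conditions and states the main theorems. Section IV analyzes the dynamics, and Section V proves the complexity bounds. Section VI constructs the rotations and compares the bounds with lower bounds.

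Throughout, $n\ge2$, $\nu=\lfloor n/2\rfloor$, $[t]_+=\max\{t,0\}$ and $\chi(t)=\exp(2\pi it)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. A point is *$\varepsilon$-stationary* if $\|\nabla f\|\le\varepsilon$ there.

## II. Definition of the SPO Algorithm

### A. Spiral Model

The spiral model with center $x^\star$, step rate $r>0$ and orthogonal matrix $R$ is
$$x(k+1)=x^\star+rR\,(x(k)-x^\star).$$
In [1], [2], the matrix $R$ is, up to sign, a product of basic rotations $R_{i,j}(\theta)$, each of which turns the $(i,j)$ coordinate plane by $\theta$. Our matrices have this form, with repeated factors.

### B. General SPO Algorithm

**Algorithm 1** (General SPO algorithm [2])

- **Step 0.** Choose $m\ge2$, the matrix $R$ and a rule for the step rate $r(k)$.
- **Step 1.** Place distinct points $x_1(0),\dots,x_m(0)$. Let $x^\star(0)$ be the best of them, with ties resolved by the smallest index. Set $k=0$.
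- **Step 2.** Determine $r(k)$.
- **Step 3.** Set $x_i(k+1)=x^\star(k)+r(k)R\,(x_i(k)-x^\star(k))$ for all $i$.
- **Step 4.** If the best new point has a value below $f(x^\star(k))$, take it as $x^\star(k+1)$. Otherwise keep the center.
- **Step 5.** Increase $k$ by one and return to Step 2.

We take $m=2$ throughout. Step 3 leaves the center in place, so $K$ iterations cost $K+2$ evaluations.

For $L,\Delta>0$, let $\mathcal F(L,\Delta)$ be the class of differentiable $f:\mathbb R^n\to\mathbb R$ with an $L$-Lipschitz gradient and $f(x_1(0))-\inf f\le\Delta$. Such functions satisfy
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2. \tag{1}$$

### C. Conventional Settings

As a metaheuristic, Algorithm 1 is run with a constant rate $r<1$. The convergent setting of [2] instead uses the signed cyclic shift of the coordinate vectors,
$$Re_j=e_{j+1}\quad(j<n),\qquad Re_n=-e_1. \tag{2}$$
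For $m=2$, it requires that the vectors $R^k(x_2(0)-x_1(0))$ span $\mathbb R^n$. It keeps $r(k)=1$ until $2n$ iterations have passed without improvement, and then contracts.

## III. Efficient Spiral Optimization Algorithm

### A. Clues to Efficiency

Define
$$z_k=x^\star(k),\qquad \ell_k=\|x_2(k)-x_1(k)\|,\qquad u_k=R^k\,\frac{x_2(0)-x_1(0)}{\ell_0}.$$
Then $\ell_{k+1}=r(k)\ell_k$. By induction on $k$, the point other than the center is $z_k+\sigma_k\ell_ku_k$ with $\sigma_k\in\{-1,1\}$, and
$$f(z_k+\sigma_k\ell_ku_k)\ge f(z_k). \tag{3}$$
The next trial point is
$$y_{k+1}=z_k+\sigma_k\ell_{k+1}u_{k+1}. \tag{4}$$
If $f(y_{k+1})<f(z_k)$, then $z_{k+1}=y_{k+1}$ and $\sigma_{k+1}=-\sigma_k$. Otherwise neither the center nor the sign changes.

Suppose for a moment that $f$ is linear with gradient $g$ and that no $a_k=\langle g,u_k\rangle$ vanishes. By (3), $\sigma_k$ is the sign of $a_k$. Hence the trial (4) succeeds exactly when $a_ka_{k+1}<0$, which explains Point 1.

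The gain is then $\ell_{k+1}|a_{k+1}|$. Because the step length does not adapt to the direction, progress is governed by a sum of absolute values and not by a sum of squares. This explains Point 2.

### B. Conditions From Point 1

*Condition 1:* For some integer $N\ge1$,
$$R^N=I_n,\qquad \sum_{k=0}^{N-1}u_ku_k^\top=\rho I_n,\qquad \rho=N/n.$$

*Condition 2:* $\|I_n+R\|\le1/2$.

Condition 1 says that one turn of the spiral is a tight frame. For any set $I$ of at most $N$ consecutive indices, it gives
$$\sum_{k\in I}\langle g,u_k\rangle^2\le\rho\|g\|^2,\qquad \Big\|\sum_{k\in I}c_ku_k\Big\|^2\le\rho\sum_{k\in I}c_k^2. \tag{5}$$
The first relation is an equality when $|I|=N$. Condition 2 says that all rotation angles are close to $\pi$.

### C. Condition From Point 2

*Condition 3:* For some integer $s\ge1$, every $g\in\mathbb R^n$ and every $S\subset\{0,\dots,N-1\}$ with $|S|\le s$ satisfy
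$$\sum_{k\in S}\langle g,u_k\rangle^2\le\frac{\rho}{16}\|g\|^2.$$

By periodicity, the same holds within any $N$ consecutive indices. Conditions 1 and 3 imply $s<N$ and, on taking $g=u_0$, also $\rho\ge16$. Define
$$J=\lceil\log_2N\rceil,\qquad A=18J\rho\sqrt n,\qquad B=\frac{\sqrt{s\rho}}4,$$
$$\Gamma=\frac{NA}{B}=72\,NJ\sqrt{N/s}. \tag{6}$$
These constants depend only on the setting $(R,u_0)$. The constant $\Gamma$ is the dimension factor in all our upper bounds.

### D. Efficient SPO Algorithm

By the *efficient SPO algorithm* we mean Algorithm 1 with $m=2$, Conditions 1–3 and $0<r(k)\le1$.

*Theorem 1:* For every $n\ge2$, there are a signed product of basic rotations $R$ and a unit vector $u_0$ that satisfy Conditions 1–3 with
$$\Gamma=O(n\log^{5/2}n).$$
One random draw of $\nu$ integers produces such a setting with probability at least $1-n^{-100}$. Moreover, for every fixed $\delta>0$, a setting with $\Gamma=O_\delta(n^{1+\delta})$ can be computed deterministically in time polynomial in $n$.

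*Theorem 2:* Apply the efficient SPO algorithm to $f\in\mathcal F(L,\Delta)$, and let $\varepsilon>0$.

1) If $r(k)\equiv1$ and $\ell_0=\varepsilon/(AL)$, an $\varepsilon$-stationary center occurs within
$$\Gamma L\Delta/\varepsilon^2+N$$
iterations.

2) Let $r(k)\equiv e^{-1/\tau}$ with $\tau\ge\max\{N,\,6\Gamma L\Delta/\varepsilon^2\}$, and let $\ell_0\ge\varepsilon/(AL)$. An $\varepsilon$-stationary center occurs within
$$\tau\,\big(1+\ln(AL\ell_0/\varepsilon)\big)+1$$
iterations.

3) Let $r(k)=\sqrt{(k+1)/(k+2)}$ and $\ell_0=\beta\sqrt{N/(AB)}$, where $\beta>0$ is arbitrary. For every positive multiple $K$ of $2N$,
$$\min_{k\le K}\|\nabla f(z_k)\|\le3\sqrt{\Gamma/K}\,\max\{\beta L,\Delta/\beta\}.$$

Part 2) says that a spiral which starts too wide pays only a logarithmic factor. Part 3) needs no information about $f$.

*Theorem 3:* Apply the efficient SPO algorithm to $f\in\mathcal F(L,\Delta)$ with $r(k)\equiv e^{-1/\tau}$ and $\tau\ge N$. Put $\Delta_k=f(z_k)-\inf f$.

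1) Suppose that $f$ is convex, that every $x$ with $f(x)\le f(z_0)$ is within distance $D>0$ of a minimizer, and that $\ell_0\ge D/A$. Then, for all $k$,
$$\Delta_k\le e^2\max\{ADL\ell_0e^{-k/\tau},\ \Gamma LD^2/\tau\}.$$

2) Suppose that $\|\nabla f\|^2\ge2\mu(f-\inf f)$ for some $\mu>0$, as holds for $\mu$-strongly convex $f$. If $\tau\ge e^2\Gamma L/\mu$ and $\ell_0\ge\sqrt{2\mu\Delta}/(AL)$, then, for all $k$,
$$\Delta_k\le\frac{e^4(AL\ell_0)^2}{2\mu}\,e^{-2k/\tau}.$$

Theorems 2 and 3 are proved in Section V, and Theorem 1 in Section VI.

## IV. Analysis of Dynamics

In this section the efficient SPO algorithm is applied to $f\in\mathcal F(L,\Delta)$, and $g_k=\nabla f(z_k)$. We measure a sign change by
$$\varphi(a,b)=\begin{cases}\min\{|a|,|b|\}&(ab<0)\\0&(ab\ge0).\end{cases}$$
Equivalently,
$$\varphi(a,b)=\tfrac12\big[\,|a-b|-|a+b|\,\big]_+=\max\{0,\min(a,-b),\min(-a,b)\}.$$
The last expression shows that
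$$|\varphi(a,b)-\varphi(a',b')|\le|a-a'|+|b-b'|. \tag{7}$$

The first lemma removes the signs $\sigma_k$, which depend on the whole history, from the analysis.

*Lemma 1:* For every $k$,
$$f(z_k)-f(z_{k+1})\ge\ell_{k+1}\Big[\varphi\big(\langle g_k,u_k\rangle,\langle g_k,u_{k+1}\rangle\big)-\tfrac12L\ell_k\Big]_+.$$

*Proof:* Write $\varphi$ for the value in the bracket. The left side is nonnegative, so we may assume $\varphi>L\ell_k/2$.

By (1) and (3), $\sigma_k\langle g_k,u_k\rangle\ge-L\ell_k/2$. Since $|\langle g_k,u_k\rangle|\ge\varphi>L\ell_k/2$, it follows that $\sigma_k\langle g_k,u_k\rangle>0$.

The two inner products have opposite signs, so $\sigma_k\langle g_k,u_{k+1}\rangle\le-\varphi$. Now (1) and (4) give
$$f(y_{k+1})-f(z_k)\le-\ell_{k+1}\varphi+\tfrac12L\ell_{k+1}^2.$$
The claim follows from $f(z_{k+1})\le f(y_{k+1})$ and $\ell_{k+1}\le\ell_k$. ∎

The next lemma realizes Point 1.

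*Lemma 2:* Let $g\in\mathbb R^n$ and $a_k=\langle g,u_k\rangle$. Over any $N$ consecutive indices,
$$\sum_k\varphi(a_k,a_{k+1})^2\ge\frac\rho4\|g\|^2.$$

*Proof:* We have
$$|a_k-a_{k+1}|\le2\varphi(a_k,a_{k+1})+|a_k+a_{k+1}|,\qquad a_k\pm a_{k+1}=\langle(I_n\pm R^\top)g,u_k\rangle.$$
The triangle inequality and Condition 1 give
$$2\Big(\sum_k\varphi(a_k,a_{k+1})^2\Big)^{1/2}\ge\sqrt\rho\,\big(\|(I_n-R^\top)g\|-\|(I_n+R^\top)g\|\big).$$
By Condition 2, the last norm is at most $\|g\|/2$. Since $(I_n-R^\top)g=2g-(I_n+R^\top)g$, the preceding norm is at least $3\|g\|/2$. ∎

The center may move at every iteration, even when the gain is negligible. The following lemma bounds the effect of these moves. Its proof is the dyadic argument credited in Section I.

*Lemma 3:* For every $k_0\ge0$ and $i\in\{0,1\}$,
$$\Big(\sum_{k=k_0}^{k_0+N-1}\langle g_k-g_{k_0},u_{k+i}\rangle^2\Big)^{1/2}\le J\rho L\ell_{k_0}\sqrt N.$$

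*Proof:* Shift the indices so that $k_0=0$. By (4), $z_{k+1}-z_k=c_ku_{k+1}$ with $|c_k|\le\ell_0$. Thus (5) gives
$$\|g_{b+h}-g_b\|^2\le L^2\rho\,h\,\ell_0^2\qquad(b\ge0,\ h\le N). \tag{8}$$

Put $\pi_j(k)=2^j\lfloor k/2^j\rfloor$. For $0\le k<N$, we have $\pi_0(k)=k$ and $\pi_J(k)=0$. Hence
$$g_k-g_0=\sum_{j=0}^{J-1}\big(g_{\pi_j(k)}-g_{\pi_{j+1}(k)}\big).$$

Fix $j$ and let $h=2^j$. The $j$th term vanishes unless $k\in[b+h,b+2h)$ for a multiple $b$ of $2h$. In that case it equals $g_{b+h}-g_b$. By (5) and (8), the indices $k<N$ in one such interval contribute at most $\rho^2L^2\ell_0^2h$ to
$$\sum_{k=0}^{N-1}\langle g_{\pi_j(k)}-g_{\pi_{j+1}(k)},u_{k+i}\rangle^2.$$
For the values of $b$ that occur, the intervals $[b,b+h)$ are disjoint subsets of $[0,N)$. The displayed sum is therefore at most $\rho^2L^2\ell_0^2N$. The triangle inequality over the $J$ values of $j$ completes the proof. ∎

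## V. Proof of Complexity Bounds

The following proposition is the core of the paper. The algorithm never tests the size of an improvement. Nevertheless, a full turn yields a large one whenever the spacing is small compared with the gradient.

*Proposition 1:* In the setting of Section IV, if $\|\nabla f(z_{k_0})\|\ge AL\ell_{k_0}$, then
$$f(z_{k_0})-f(z_{k_0+N})\ge B\,\ell_{k_0+N}\,\|\nabla f(z_{k_0})\|.$$

*Proof:* Shift the indices so that $k_0=0$, and let $k$ range over $0,\dots,N-1$. Put
$$a_k=\langle g_0,u_k\rangle,\qquad\varphi_k=\varphi(a_k,a_{k+1}),\qquad\alpha=\sqrt\rho\,\|g_0\|.$$
We proceed in two steps.

*Step 1:* Define
$$E_k=|\langle g_k-g_0,u_k\rangle|+|\langle g_k-g_0,u_{k+1}\rangle|+\tfrac12L\ell_0,\qquad h_k=[\varphi_k-E_k]_+.$$
Lemma 1 and (7) give
$$f(z_0)-f(z_N)\ge\ell_N\sum_kh_k. \tag{9}$$
By Lemma 3 and the assumption $\|g_0\|\ge18J\rho\sqrt n\,L\ell_0$,
$$\Big(\sum_kE_k^2\Big)^{1/2}\le3J\rho L\ell_0\sqrt N\le\frac\alpha6. \tag{10}$$

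*Step 2:* Let $S$ consist of $s$ indices with the largest values of $|a_k|$. Condition 3 gives $\sum_{k\in S}a_k^2\le\alpha^2/16$. Consequently,
$$h_k\le\varphi_k\le|a_k|\le\frac{\alpha}{4\sqrt s}\qquad(k\notin S). \tag{11}$$
Since $\varphi_k\le|a_k|$ for all $k$, Lemma 2 gives
$$\sum_{k\notin S}\varphi_k^2\ge\frac{\alpha^2}4-\frac{\alpha^2}{16}=\frac{3\alpha^2}{16}.$$
Using $\varphi_k\le h_k+E_k$ and (10), we obtain
$$\Big(\sum_{k\notin S}h_k^2\Big)^{1/2}\ge\Big(\frac{\sqrt3}4-\frac16\Big)\alpha\ge\frac\alpha4.$$
Together with (11), this yields
$$\sum_kh_k\ge\frac{\alpha^2/16}{\alpha/(4\sqrt s)}=\frac{\sqrt s\,\alpha}4=B\|g_0\|.$$
Substitution into (9) proves the proposition. ∎

*Proof of Theorem 2:* Consider $M\ge1$ consecutive turns of $N$ iterations, starting at $k_0$. Let $\hat k$ be the first index of a turn with the smallest decrease. That decrease is at most $\Delta/M$. Since $\ell_k$ is nonincreasing, Proposition 1 gives
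$$\|\nabla f(z_{\hat k})\|\le\max\Big\{AL\ell_{k_0},\ \frac{\Delta}{BM\ell_{k_0+MN}}\Big\}. \tag{12}$$

1) Take $k_0=0$ and $M=\lceil AL\Delta/(B\varepsilon^2)\rceil$. Both terms in (12) are at most $\varepsilon$, and $MN\le\Gamma L\Delta/\varepsilon^2+N$.

2) Let $k_0$ be the first index with $\ell_{k_0}\le\varepsilon/(AL)$, so that $k_0\le\tau\ln(AL\ell_0/\varepsilon)+1$. Take $M=\lfloor\tau/N\rfloor\ge\tau/(2N)$. Since $\tau\ge N\ge32$,
$$\ell_{k_0+MN}\ge e^{-1-1/\tau}\frac{\varepsilon}{AL}\ge\frac{\varepsilon}{3AL}.$$
The first term in (12) is at most $\varepsilon$. The second is at most $6\Gamma L\Delta/(\tau\varepsilon)\le\varepsilon$. Finally, $k_0+MN\le k_0+\tau$.

3) Here $\ell_k=\ell_0/\sqrt{k+1}$. Take $k_0=K/2$ and $M=K/(2N)$. We have $A\ell_0=\beta\sqrt\Gamma$ and $N/(B\ell_0)=\sqrt\Gamma/\beta$. Hence the two terms in (12) are at most
$$\beta L\sqrt{2\Gamma/K}\qquad\text{and}\qquad\frac{2\Delta\sqrt{\Gamma(K+1)}}{\beta K},$$
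which gives the claim. ∎

*Remark 1:* The index $\hat k$ can be read from the recorded function values. Thus the point in (12) can be returned as the output without computing a gradient.

*Proof of Theorem 3:* We use repeatedly that $\ell_{k+N}=e^{-N/\tau}\ell_k\ge\ell_k/e$ and that $\Delta_k$ is nonincreasing.

1) Convexity gives $\Delta_k\le D\|g_k\|$. Put $\bar\ell=ND/(B\tau)$. We claim that
$$\Delta_k\le eADL\ell_k \tag{13}$$
for $k=0$ and for every multiple $k$ of $N$ with $\ell_k\ge\bar\ell$.

For $k=0$, (1) gives $\Delta_0\le LD^2/2\le ADL\ell_0$. Now assume (13) at $k$, and let $\ell_{k+N}\ge\bar\ell$. If $\|g_k\|<AL\ell_k$, then
$$\Delta_{k+N}\le\Delta_k\le ADL\ell_k\le eADL\ell_{k+N}.$$
Otherwise, Proposition 1 gives
$$\Delta_{k+N}\le(1-B\bar\ell/D)\Delta_k\le e^{-N/\tau}\Delta_k\le eADL\ell_{k+N}.$$
This proves the claim.

For arbitrary $k$, let $k'\le k$ be the largest index covered by the claim. Either $k'+N>k$ or $\ell_{k'+N}<\bar\ell$. In both cases $\ell_{k'}\le e\max\{\ell_k,\bar\ell\}$. The result follows from $\Delta_k\le\Delta_{k'}$ and $ADL\bar\ell=\Gamma LD^2/\tau$.

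2) Put $b_k=(AL\ell_k)^2/(2\mu)$. We claim that $\Delta_k\le e^2b_k$ for every multiple $k$ of $N$. This holds for $k=0$. Assume it at $k$.

If $\|g_k\|<AL\ell_k$, then $\Delta_{k+N}\le\Delta_k\le b_k\le e^2b_{k+N}$. Otherwise, Proposition 1 and $\sqrt{\Delta_k}\ge\Delta_k/(e\sqrt{b_k})$ give
$$\Delta_k-\Delta_{k+N}\ge B\ell_{k+N}\sqrt{2\mu\Delta_k}\ge\frac{2\mu B}{e^2AL}\Delta_k\ge\frac{2N}{\tau}\Delta_k.$$
Hence $\Delta_{k+N}\le e^{-2N/\tau}\Delta_k\le e^2b_{k+N}$, which proves the claim. Rounding an arbitrary $k$ down to a multiple of $N$ costs at most another factor $e^2$. ∎

## VI. Settings and Verifications

### A. Setting Methods

We reduce Conditions 1–3 to a choice of frequencies. Identify $\mathbb Z_p$ with $\{1,\dots,p\}$. Call a nonempty set $\Omega\subset\mathbb Z_p$ *$s$-spread* if
$$\sum_{t\in S}\Big|\sum_{\omega\in\Omega}c_\omega\chi(\omega t/p)\Big|^2\le\frac p{64}\|c\|^2 \tag{14}$$
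for all $c\in\mathbb C^\Omega$ and all $S\subset\mathbb Z_p$ with $|S|\le s$.

Nonempty subsets of an $s$-spread set are $s$-spread. Testing a single frequency shows that $s\le p/64$. By the Cauchy–Schwarz inequality, every nonempty set with at most $p/64$ elements is $1$-spread.

*1) Setting for Conditions 1–3:* Given $\Omega=\{\omega_1,\dots,\omega_\nu\}$, put $N=16p$, $\theta=2\pi/N$ and
$$R=-\prod_{j=1}^{\nu}R_{2j-1,2j}(\theta)^{\omega_j},\qquad u_0=\frac1{\sqrt n}\big(\sqrt2,0,\dots,\sqrt2,0,\,1\big)^\top. \tag{15}$$
The final entry $1$ is present only for odd $n$. The matrix is block diagonal, so an iteration takes $O(n)$ arithmetic operations.

*Lemma 4:* If $\Omega$ is $s$-spread, then (15) satisfies Conditions 1–3.

*Proof:* Since $N$ is even, $R^N=I_n$. The coordinates of $(-1)^k\sqrt n\,u_k$ are $\sqrt2\cos(\omega_j\theta k)$, $\sqrt2\sin(\omega_j\theta k)$ and, for odd $n$, the constant $1$. The $\omega_j$ are distinct and lie in $(0,N/2)$. These sequences are therefore orthogonal over a period, each with squared norm $N$. This is Condition 1.

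Condition 2 follows from $\|I_n+R\|\le\max_j\omega_j\theta\le\pi/8$.

For Condition 3, let $g$ have coordinates $\xi_1,\dots,\xi_n$. Put $c_j=\xi_{2j-1}-i\xi_{2j}$ for $1\le j\le\nu$. Let $\xi=\xi_n$ for odd $n$, and $\xi=0$ for even $n$. Then $\|g\|^2=\|c\|^2+\xi^2$ and
$$\langle g,u_k\rangle=\frac{(-1)^k}{\sqrt n}\big(\sqrt2\operatorname{Re}P(k)+\xi\big),\qquad P(k)=\sum_jc_j\chi(\omega_jk/N).$$
On each residue class $k=16t+b$, the function $P$ is a polynomial as in (14), with coefficients $c_j\chi(\omega_jb/N)$. Summing over the 16 classes gives $\sum_{k\in S}|P(k)|^2\le N\|c\|^2/64$ for $|S|\le s$. Hence
$$\sum_{k\in S}\langle g,u_k\rangle^2\le\frac1n\Big(\sqrt{N/32}\,\|c\|+\sqrt s\,|\xi|\Big)^2\le\frac{N/32+s}{n}\|g\|^2\le\frac\rho{16}\|g\|^2.\qquad∎$$

*2) Setting by One Random Draw:* The next lemma is a one-sided restricted isometry estimate. Results of this kind are well known, and the proof uses Maurey's sampling argument as in [12], [13]. We include it because we need exactly $\nu$ distinct frequencies.

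*Lemma 5:* Put $Q=2^{14}$, $p=Q\nu$, $\Lambda=\ln(4p)$ and
$$s=\max\{1,\lfloor p/(2^{19}\Lambda^3)\rfloor\}.$$
Draw each $\omega_j$ independently and uniformly from $\{(j-1)Q+1,\dots,jQ\}$. With probability at least $1-n^{-100}$, the set $\{\omega_1,\dots,\omega_\nu\}$ is $s$-spread.

*Proof:* The case $s=1$ was noted above, so assume $s\le p/(2^{19}\Lambda^3)$. Write $\hat w(\omega)=\sum_tw_t\chi(\omega t/p)$.

A matrix and its transpose have the same norm, and a complex vector splits into real and imaginary parts. It therefore suffices to prove
$$\sum_{j=1}^\nu|\hat w(\omega_j)|^2\le\frac p{128} \tag{16}$$
for all real unit vectors $w$ with at most $s$ nonzero entries. Such a vector satisfies $\sum_t|w_t|\le\sqrt s$ and $\sum_{\omega\in\mathbb Z_p}|\hat w(\omega)|^2=p$.

*Step 1:* Let $\lambda$ range over the powers of two in $[1,\sqrt s]$. There are at most $\Lambda$ of them. Put
$$M_\lambda=\lceil200s\Lambda/\lambda^2\rceil\le201s\Lambda/\lambda^2.$$
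Let $\mathcal W_\lambda$ consist of all averages of $M_\lambda$ functions of $\omega$, each equal to $0$ or to some $\pm\sqrt s\,\chi(\omega t/p)$. Then $|\mathcal W_\lambda|\le(2p+1)^{M_\lambda}\le e^{M_\lambda\Lambda}$.

Given $w$, choose the function $\sqrt s\,\operatorname{sign}(w_t)\chi(\omega t/p)$ with probability $|w_t|/\sqrt s$, and choose $0$ with the remaining probability. Its mean is $\hat w$. Average $M_\lambda$ independent choices.

By Hoeffding's inequality (Appendix), the probability that the real or imaginary part of the average differs from that of $\hat w$ by more than $\lambda/8$ at some $\omega$ is at most
$$4p\exp\big(-M_\lambda\lambda^2/(128s)\big)<1.$$
Hence some $W\in\mathcal W_\lambda$ is uniformly within $\lambda/4$ of $\hat w$. The set $U_W=\{\omega:|W(\omega)|\ge3\lambda/4\}$ then satisfies
$$\{|\hat w|\ge\lambda\}\subset U_W\subset\{|\hat w|\ge\lambda/2\}. \tag{17}$$

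*Step 2:* For a fixed $U\subset\mathbb Z_p$, the count $X_U=\#\{j:\omega_j\in U\}$ is a sum of independent indicators with total mean $|U|/Q$. Thus $\mathbb E\,e^{X_U}\le e^{2|U|/Q}$, and
$$\Pr\{X_U\ge2|U|/Q+2M_\lambda\Lambda\}\le e^{-2M_\lambda\Lambda}.$$
Take a union bound over all $\lambda$ and all $W\in\mathcal W_\lambda$. The total failure probability is at most $\Lambda(4p)^{-200}\le n^{-100}$. Outside the failure event, (17) gives, for all $w$ and $\lambda$,
$$\#\{j:|\hat w(\omega_j)|\ge\lambda\}\le\frac2Q\,\#\{\omega:|\hat w(\omega)|\ge\lambda/2\}+\frac{402s\Lambda^2}{\lambda^2}.$$

For $0\le v\le\sqrt s$,
$$v^2\le1+4\sum_{\lambda\le v}\lambda^2,\qquad\sum_{\lambda\le2v}\lambda^2\le\frac{16}3v^2.$$
Consequently,
$$\sum_j|\hat w(\omega_j)|^2\le\nu+\frac{128}{3Q}\,p+1608s\Lambda^3\le\Big(\frac{44}{2^{14}}+\frac{1608}{2^{19}}\Big)p\le\frac p{128}.$$
This is (16). ∎

*3) Setting Without Randomness:* The next construction multiplies small sets found by exhaustive search. Indyk and Szarek [15] used tensor products in a similar way to reduce randomness in Euclidean embeddings.

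*Lemma 6:* Fix a rational $q>2$. For all sufficiently large $n$, one can compute deterministically, in time polynomial in $n$, an $s$-spread set of $\nu$ elements of $\mathbb Z_p$ with $p\le n^{q/2+o(1)}$ and $p/s\le n^{o(1)}$.

*Proof:* Constants in this proof may depend on $q$. For $\Omega\subset\mathbb Z_b$, let $\kappa(\Omega)$ be the least constant such that
$$\Big(\frac1b\sum_{t\in\mathbb Z_b}\Big|\sum_{\omega\in\Omega}c_\omega\chi(\omega t/b)\Big|^q\Big)^{1/q}\le\kappa(\Omega)\|c\|\qquad\text{for all }c.$$
By Bourgain's theorem (Appendix), some set of $\lceil b^{2/q}\rceil$ elements has $\kappa\le C_q$.

Maximizing over a $1/2$-net of the unit sphere, with $e^{O(b)}$ points, estimates $\kappa$ within a factor of two. Exhaustive search therefore finds, in time $e^{O(b)}$, a set $\Omega_b$ of that size together with an upper bound on $\kappa(\Omega_b)$ that is at most $3C_q$.

Let $p=b_1\cdots b_d$ be the shortest product of initial primes with $p\ge\nu^{q/2}$. Chebyshev's estimates give $b_d=O(\log n)$ and $d=O(\log n/\log\log n)$. Thus $p=O(n^{q/2}\log n)$, and all the searches take polynomial time. Define
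$$\Omega=\Big\{\sum_{i=1}^d\omega_i\,p/b_i\bmod p:\ \omega_i\in\Omega_{b_i}\Big\}.$$
By the Chinese remainder theorem, the characters in $\Omega$ are the tensor products of those in the sets $\Omega_{b_i}$, and $|\Omega|\ge p^{2/q}\ge\nu$.

Apply the defining inequality in one variable at a time, using the triangle inequality in $L^{q/2}$ for the remaining variables. This gives $\kappa(\Omega)\le\prod_i\kappa(\Omega_{b_i})$. Hence $\kappa(\Omega)\le\bar\kappa$, where $\bar\kappa\le(3C_q)^d=n^{o(1)}$ is the product of the computed bounds.

By Hölder's inequality, the left side of (14) is at most $p\,(|S|/p)^{1-2/q}\bar\kappa^2\|c\|^2$. Therefore $\Omega$ is $s$-spread for
$$s=\big\lfloor p\,(64\bar\kappa^2)^{-q/(q-2)}\big\rfloor.$$
For large $n$, we have $s\ge1$ and $p/s\le n^{o(1)}$. Keep any $\nu$ elements of $\Omega$. ∎

*Proof of Theorem 1:* Lemmas 4 and 5 give $N=O(n)$ and $N/s=O(\log^3n)$. By (6), $\Gamma=O(n\log^{5/2}n)$.

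Lemmas 4 and 6, with $2<q\le2+\delta$, give $\Gamma\le n^{1+\delta/2+o(1)}$ for large $n$. For the finitely many remaining $n$, take $p=64\nu$, $\Omega=\{1,\dots,\nu\}$ and $s=1$. ∎

### B. Verification Against Lower Bounds

Let $1\le T=L\Delta/\varepsilon^2\le n/\ln(en)$. By Theorem 1, Theorem 2-1) and Remark 1, the SPO algorithm returns an $\varepsilon$-stationary point with $O(Tn\log^{5/2}n)$ evaluations. By the lower bound of [10] (Appendix), every deterministic method needs $Tn/500$. In this range, no deterministic derivative-free method improves on the worst-case cost of the SPO algorithm by more than a factor $O(\log^{5/2}n)$.

The last theorem shows that both design points matter. The setting (2) violates Point 1, and consecutive frequencies violate Point 2.

*Theorem 4:* Let $m=2$ and $18\varepsilon^2\le L\Delta$.

1) Let $R$ be the matrix (2), and suppose that the $u_k$ span $\mathbb R^n$. Let $r(k)>0$ follow any rule that depends only on $k$ and on the outcomes of past comparisons. For every $K$, there is $f\in\mathcal F(L,\Delta)$ with compact sublevel sets such that none of $z_0,\dots,z_K$ is $\varepsilon$-stationary.

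2) Use (15) with $p=64\nu$, $\omega_j=j$ and $r(k)\equiv1$. For every $\ell_0>0$, there is $f\in\mathcal F(L,\Delta)$ for which no center is $\varepsilon$-stationary before iteration
$$c\,\frac{n^{3/2}}{\log^{3/2}n}\,\frac{L\Delta}{\varepsilon^2}-N,$$
where $c>0$ is an absolute constant.

*Proof:* Translate so that $x_1(0)=0$, and put $\psi(t)=\Delta\tanh(3\varepsilon t/\Delta)$. This function is strictly increasing, with $\psi(0)=0$, $\psi>-\Delta$ and $|\psi''|\le L/2$. Moreover,
$$\psi'(t)>\varepsilon\qquad\text{for }|t|\le\Delta/(3\varepsilon). \tag{18}$$

1) Since $R^n=-I_n$, the vectors $u_0,\dots,u_{n-1}$ form a basis. For $\eta>0$, define $g$ by
$$\langle g,u_k\rangle=1\quad(0\le k\le n-2),\qquad\langle g,u_{n-1}\rangle=-\eta.$$
Then $\|g\|\ge1$. Run the algorithm on the linear function $\langle g,x\rangle$, for which $z_0=0$.

The sequence $a_k=\langle g,u_k\rangle$ satisfies $a_{k+n}=-a_k$. It changes sign only on arriving at an index $k\equiv n-1\pmod n$, where $|a_k|=\eta$. By Section III-A, these are the only successful iterations.

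The outcomes of the comparisons, and hence the lengths $\ell_k$, do not depend on $\eta$. For small $\eta$ and all $k\le K$,
$$\frac{|\langle g,z_k\rangle|}{\|g\|}\le\eta\sum_{j=1}^K\ell_j\le\frac{\Delta}{3\varepsilon}.$$
Let $\mathbb B$ be a closed ball containing all points evaluated up to iteration $K$, and put
$$f(x)=\psi\big(\langle g,x\rangle/\|g\|\big)+\tfrac L4\operatorname{dist}(x,\mathbb B)^2.$$
Each term has an $L/2$-Lipschitz gradient. Thus $f\in\mathcal F(L,\Delta)$, and its sublevel sets are compact. On $\mathbb B$, it orders points as the linear function does, so the run is unchanged up to iteration $K$. The claim follows from (18).

2) Put $\Psi=\sqrt{2\ln(4N)/n}$. Hoeffding's inequality and a union bound show that some vector $g$ with entries $\pm n^{-1/2}$ satisfies $|\langle g,u_k\rangle|\le\Psi$ for all $k$.

If $\ell_0\ge4\varepsilon\Psi/L$, take $f(x)=2\varepsilon\langle g,x\rangle+L\|x\|^2/2$. Its gap is $2\varepsilon^2/L\le\Delta$, and $f(\pm\ell_0u_k)\ge0$ for all $k$. The center stays at $0$, where the gradient has norm $2\varepsilon$.

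If $\ell_0<4\varepsilon\Psi/L$, take $f(x)=\psi(\langle u_0,x\rangle)$, for which $z_0=0$. The formula for the Dirichlet kernel gives
$$|\langle u_0,u_k\rangle|\le\frac1n\Big(1+\frac1{\sin(\pi k/N)}\Big)\qquad(0<k<N).$$
Since $N=O(n)$, we have $\sum_{k=0}^{N-1}|\langle u_0,u_k\rangle|\le C\log n$ for an absolute constant $C$. By (4),
$$|\langle u_0,z_k\rangle|\le(k/N+1)\,C\ell_0\log n.$$
By (18), the center $z_k$ can be $\varepsilon$-stationary only if the right side exceeds $\Delta/(3\varepsilon)$. Inserting $\ell_0<4\varepsilon\Psi/L$ gives the stated bound. ∎

Part 1) covers the step-rate rule of [2] as well as constant rates. It does not contradict asymptotic convergence, because $f$ depends on $K$.

The setting in part 2) satisfies Conditions 1–3 with $s=1$, so Theorem 2-1) gives it the upper bound $O(Tn^{3/2}\log n)$. Its exponent at constant spacing is therefore exactly $3/2$, up to logarithms.

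## VII. Conclusion

With two search points, the worst-case cost of the SPO algorithm on objectives with a Lipschitz gradient depends sharply on the rotation. The signed cyclic shift admits no bound. Consecutive frequencies near a half turn give order $n^{3/2}$ at constant spacing, up to logarithms. Well-spread frequencies near a half turn give order $n$, up to logarithms, which is optimal among deterministic methods when $1\le T\le n/\ln(en)$. For this problem class, one fixed rotation can thus replace the fresh random directions of randomized direct search at a polylogarithmic cost.

The absolute constants in our constructions are large, so the results describe growth with the dimension and are not tuning advice. We make no optimality claim for the convex rates and no claim of global minimization for multimodal objectives. Whether the factor $\log^{5/2}n$ can be removed, and whether equally good frequencies have a closed form, remain open.

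## Appendix

*Hoeffding's Inequality:* If $X_1,\dots,X_M$ are independent and $|X_j|\le b_j$, then, for $t>0$,
$$\Pr\Big\{\Big|\sum_j(X_j-\mathbb EX_j)\Big|\ge t\Big\}\le2\exp\Big(-\frac{t^2}{2\sum_jb_j^2}\Big).$$

*Bourgain's Theorem [14]:* For every $q>2$, there is $C_q$ with the following property. Among any $b$ orthogonal functions $\phi_1,\dots,\phi_b$ on a probability space with $|\phi_j|\le1$, there is a subfamily indexed by a set $I$, with $|I|\ge b^{2/q}$, such that
$$\Big\|\sum_{j\in I}c_j\phi_j\Big\|_{L^q}\le C_q\|c\|$$
for all coefficients $c$. This theorem is used only in Lemma 6.

*Lower Bound [10, Th. 3.4]:* Let $1\le T=L\Delta/\varepsilon^2\le n/\ln(en)$. Suppose that a deterministic algorithm using exact function values returns an $\varepsilon$-stationary point of every $f$ on $\mathbb R^n$ with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. Then it makes at least $nT/500$ evaluations in the worst case. This result is used only for the optimality comparison.

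## References

[1] K. Tamura and K. Yasuda, "Spiral dynamics inspired optimization," *J. Adv. Comput. Intell. Intell. Inform.*, vol. 15, no. 8, pp. 1116–1122, 2011.

[2] K. Tamura and K. Yasuda, "The spiral optimization algorithm: Convergence conditions and settings," *IEEE Trans. Syst., Man, Cybern., Syst.*, doi: 10.1109/TSMC.2017.2695577.

[3] L. N. Vicente, "Worst case complexity of direct search," *EURO J. Comput. Optim.*, vol. 1, pp. 143–153, 2013.

[4] M. Dodangeh, L. N. Vicente, and Z. Zhang, "On the optimal order of worst case complexity of direct search," *Optim. Lett.*, vol. 10, pp. 699–708, 2016.

[5] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang, "Direct search based on probabilistic descent," *SIAM J. Optim.*, vol. 25, no. 3, pp. 1515–1541, 2015.

[6] E. H. Bergou, E. Gorbunov, and P. Richtárik, "Stochastic three points method for unconstrained smooth minimization," *SIAM J. Optim.*, vol. 30, no. 4, pp. 2726–2749, 2020.

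[7] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro, "Revisiting theoretical guarantees of direct-search methods," arXiv:2403.05322, 2024.

[8] C. Zhang and T. Li, "Comparisons are all you need for optimizing smooth functions," arXiv:2405.11454v1, 2024.

[9] K. Scheinberg and Z. Xiong, "Function-free optimization via comparison oracles," arXiv:2604.26867, 2026.

[10] Y. Peng, Z. Tang, and W. Jia, "Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace," arXiv:2610.27550, 2026.

[11] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, pp. 3491–3501, 2010.

[12] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Commun. Pure Appl. Math.*, vol. 61, no. 8, pp. 1025–1045, 2008.

[13] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2016, pp. 288–297.

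[14] J. Bourgain, "Bounded orthogonal systems and the Λ(p)-set problem," *Acta Math.*, vol. 162, pp. 227–245, 1989.

[15] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction," in *Proc. APPROX/RANDOM*, 2010, pp. 632–641.

[16] Y. K. Cheung and R. Cole, "A unified approach to analyzing asynchronous coordinate descent and tatonnement," arXiv:1612.09171, 2016.
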